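# Optimal Control in Matrix-Valued Coefficients without Regularization: A Sharp Existence Criterion for the Anisotropic p-Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tracking problem with a single load for a Dirichlet problem with flux $(\mathcal U\nabla y\cdot\nabla y)^{(p-2)/2}\mathcal U\nabla y$, where $1<p<\infty$ and the dimension is at least two. The control $\mathcal U$ is a measurable symmetric matrix. It is not penalized and is restricted only by $\alpha I\le\mathcal U\le\beta I$, where $0<\alpha<\beta$. We prove that an optimal control exists for all data if and only if
$$(pq-8)(3pq-8)^3(\beta-\alpha)^2\le 4096\,(pq-4)\,\alpha\beta,\qquad q=\tfrac p{p-1}.$$
The same criterion holds for systems and for power-law elasticity. For the scalar equation we also show that simple laminates generate the weak closure of the set of states, whether or not the criterion holds.

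**Keywords.** Control in coefficients, anisotropic $p$-Laplacian, free material optimization, existence, relaxation

**Mathematics Subject Classification (2020).** 49J20, 49J45, 35J92, 35B27, 74P05.

## 1. Introduction

The purpose of this paper is to decide when a matrix-valued control in the principal part of a nonlinear monotone equation can be optimized under pointwise bounds alone. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be bounded and open. Let $1<p<\infty$, $q=p/(p-1)$ and $0<\alpha<\beta$. For $f\in W^{-1,q}(\Omega)$ and $y_d\in L^p(\Omega)$, the model problem is
$$\text{Minimize}\quad\Big\{I(\mathcal U,y)=\int_\Omega|y-y_d|^p\,dx\Big\}\tag{1}$$
over all pairs such that
$$\mathcal U\in L^\infty(\Omega;\mathbb R^{N\times N}),\quad \mathcal U=\mathcal U^T,\quad \alpha I\le\mathcal U\le\beta I,\tag{2}$$
$$-\operatorname{div}\big((\mathcal U\nabla y\cdot\nabla y)^{\frac{p-2}2}\mathcal U\nabla y\big)+|y|^{p-2}y=f\quad\text{in }\Omega,\tag{3}$$
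$$y\in W_0^{1,p}(\Omega).\tag{4}$$

Murat's examples [14] show that control problems in coefficients may have no solution, because minimizing sequences oscillate. For $p=2$ the full matrix class (2) escapes this difficulty, since it is compact under $H$-convergence [15, 19]. This fact is the basis of existence theorems in free material optimization [9] and in the identification of matrix parameters [6]. For $p\ne2$ a compactness theorem is still available [4], but it only provides a monotone limit operator, with no indication that this operator comes from a matrix. One can then admit general monotone operators as controls, as in [2], or suppress the oscillations. Controls of bounded variation are used in [3] for scalar coefficients and in [7] for the operator in (3). Kogut, Kupenko and Leugering [10, 11] work with a related orthotropic operator. In order not to over-regularize the optimal controls, they impose only a solenoidal condition, that is, compactness of the divergences of the columns of $\mathcal U$.

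Their work leads one to ask whether any regularization is needed. We prove that problem (1)–(4) has a solution for all $f$ and $y_d$ if and only if
$$(pq-8)(3pq-8)^3(\beta-\alpha)^2\le 4096\,(pq-4)\,\alpha\beta.\tag{5}$$
For $4-2\sqrt2\le p\le4+2\sqrt2$, that is, for $pq\le8$, condition (5) holds at every contrast $\beta/\alpha$. Every other exponent has a finite critical contrast greater than one. It is approximately $24.8$ for $p=7$, $4.28$ for $p=8$ and $2.10$ for $p=10$. The criterion does not depend on $N$ or $\Omega$, and it remains necessary and sufficient for systems and for power-law elasticity. The form of the operator does matter. For the orthotropic operator of [10] with $p>2$, we show that existence can fail at every contrast once the solenoidal condition is dropped.

Several ingredients of the proof are known. With one state equation, only the attainable pairs of field and flux matter, as observed by Raitums [17] and Tartar (see [19]). Bounding these pairs by compensated compactness is Tartar's method [18]. Milton and Serkov [13] applied it to mixtures of two nonlinear conductors and found simple laminates to be optimal in many, but not all, cases. Pedregal [16] gave a necessary condition and a sufficient condition for weak limits in a design problem of $p$-Laplace type, and the two do not match. The function in which we express the bounds is that of Fitzpatrick [8], used here for a non-monotone set. The new step is a complete analysis of the contact sets of these bounds for the class (2), which yields both their optimality and condition (5).

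In Section 3 we reduce existence and non-existence to questions in finite dimensions. These are answered in Section 4. Section 5 contains the existence criterion (Theorem 5.1) and the relaxation of the scalar problem (Theorem 5.2). All results concern one load and cost functionals that depend on the control only through the state.

## 2. Notation and preliminaries

The set $\Omega$ is nonempty, and $N,p,q,\alpha,\beta$ are as above. States take values in $\mathbb R^M$. We treat two cases together:

- (G) $M\ge1$ and $\mathbb H=\mathbb R^{M\times N}$;
- (E) $M=N$ and $\mathbb H$ is the space of symmetric $N\times N$ matrices.

A dot denotes the Euclidean scalar product. Let $\Pi$ be the orthogonal projection of $\mathbb R^{M\times N}$ onto $\mathbb H$, and put $\mathcal Ey=\Pi\nabla y$. The scalar case is (G) with $M=1$, and (E) is the case of elasticity.

By the Poincaré and Korn inequalities, $\|\mathcal Ey\|_{L^p}$ is an equivalent norm on $V=W_0^{1,p}(\Omega;\mathbb R^M)$, and we use this norm. The embeddings $V\subset L^p$ and $L^q\subset V^*$ are compact. For $D\in L^q(\Omega;\mathbb H)$ we define $\operatorname{div}D\in V^*$ by $\langle\operatorname{div}D,v\rangle=-\int_\Omega D\cdot\mathcal Ev\,dx$.

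**Lemma 2.1** (Filippov; see [1, Section 8.2]). *Let $\mathcal M$ be a compact metric space and $h:\Omega\times\mathcal M\to\mathbb R^d$ a Carathéodory map. If $w$ is measurable and $w(x)\in h(x,\mathcal M)$ a.e., then $w(x)=h(x,\mathcal U(x))$ a.e. for some measurable $\mathcal U:\Omega\to\mathcal M$.*

**Lemma 2.2** (Danskin [5]). *Let $\Sigma$ be a compact metric space, and let $\Phi$ and $\nabla_Y\Phi$ be continuous on $\Sigma\times\mathbb R^d$. The one-sided derivative of $Y\mapsto\max_{X\in\Sigma}\Phi(X,Y)$ in a direction $Z$ exists. It equals the maximum of $\nabla_Y\Phi(X,Y)\cdot Z$ over the maximizers $X$ of $\Phi(\cdot,Y)$.*

**Monotone laws.** A *law* consists of a compact set $\mathcal M$ of linear maps of $\mathbb H$ and a continuous map $A:\mathcal M\times\mathbb H\to\mathbb H$ such that, for some $c_1,c_2>0$,
$$(A(U,E)-A(U,E'))\cdot(E-E')\ge0,\quad A(U,E)\cdot E\ge c_1|E|^p,\quad|A(U,E)|\le c_2|E|^{p-1}.\tag{6}$$
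Our main example is the *power law*
$$\mathcal M=\{U=U^T:\ \alpha I\le U\le\beta I\},\qquad A(U,E)=(UE\cdot E)^{\frac{p-2}2}UE,\tag{7}$$
with $A(U,0)=0$. Here $A(U,\cdot)$ is the gradient of the convex function $\frac1p(UE\cdot E)^{p/2}$.

Let $f\in V^*$ and let $\mathcal U:\Omega\to\mathcal M$ be measurable. A bounded, continuous, coercive monotone operator from $V$ to $V^*$ is surjective [12, Chapter 2]. Hence there is $y=y(\mathcal U)\in V$ such that
$$-\operatorname{div}D+|y|^{p-2}y=f\quad\text{in }V^*\tag{8}$$
with $D=A(\mathcal U,\mathcal Ey)$. It is unique because the lower order term is strictly monotone. Testing with $y$ gives $c_1\|y\|_V^{p-1}\le\|f\|_{V^*}$.

## 3. Setting of the optimal control problem

In this section the law is arbitrary. Let $U_{ad}$ be the set of all measurable maps $\Omega\to\mathcal M$, and let $S(f)=\{y(\mathcal U):\mathcal U\in U_{ad}\}$. The set $S(f)$ is bounded in $V$, so its weak closure consists of limits of sequences. We study the problem
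$$\text{Minimize}\quad\int_\Omega|y-y_d|^p\,dx\quad\text{over }y\in S(f).\tag{9}$$
For the scalar power law this is (1)–(4).

We write points of $\mathbb H\times\mathbb H$ as $X=(E,D)$ and $Y=(E_0,D_0)$. The admissible pairs of field and flux form the closed set
$$K=\{(E,A(U,E)):\ U\in\mathcal M,\ E\in\mathbb H\}.$$

**Definition 3.1.** Two points $X^\pm=(E^\pm,D^\pm)$ are *compatible* if $(E^+-E^-)\cdot(D^+-D^-)=0$. The set $L$ of *simple laminates* is the union of all segments whose endpoints $X^\pm\in K$ satisfy
$$E^+-E^-=\Pi(\lambda\otimes n),\qquad(D^+-D^-)n=0\tag{10}$$
for some $\lambda\in\mathbb R^M$ and some unit vector $n\in\mathbb R^N$.

Clearly $K\subset L$, and (10) implies compatibility. In the scalar case the two conditions are equivalent, because $N\ge2$.

Put
$$\Phi(X,Y)=E\cdot D_0+E_0\cdot D-E\cdot D,\qquad F(Y)=\max_{X\in K}\Phi(X,Y).$$
By (6), $E\cdot D$ dominates a positive multiple of $|E|^p+|D|^q$ on $K$. For $Y$ in a bounded set, the maximum may therefore be taken over a fixed compact subset of $K$. In particular $F$ is finite and continuous. We call the set $\mathcal C(Y)$ of maximizers the *contact set* of $Y$, and define
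$$\widehat K=\{X:\ \Phi(X,Y)\le F(Y)\ \text{for all }Y\}.$$
For $X=\theta X^++(1-\theta)X^-$ we have
$$\Phi(X,Y)=\theta\Phi(X^+,Y)+(1-\theta)\Phi(X^-,Y)+\theta(1-\theta)(E^+-E^-)\cdot(D^+-D^-).\tag{11}$$
Thus $K\subset L\subset\widehat K$.

**Proposition 3.2.** *If $y$ belongs to the weak closure of $S(f)$, then there is $D\in L^q(\Omega;\mathbb H)$ such that (8) holds and $(\mathcal Ey,D)\in\widehat K$ a.e.*

*Proof.* Let $y_k=y(\mathcal U_k)\rightharpoonup y$ and $D_k=A(\mathcal U_k,\mathcal Ey_k)$. Then $y_k\to y$ in $L^p$ and, along a subsequence, $D_k\rightharpoonup D$ in $L^q$. So (8) holds. For $\eta\in C_0^\infty(\Omega)$, testing with $\eta y_k$ and with $\eta y$ gives
$$\int_\Omega\eta\,D_k\cdot\mathcal Ey_k\,dx=\langle f,\eta y_k\rangle-\int_\Omega\big(\eta|y_k|^p+D_k\cdot(y_k\otimes\nabla\eta)\big)dx\ \to\ \int_\Omega\eta\,D\cdot\mathcal Ey\,dx.$$
For each fixed $Y$, the inequality $\Phi((\mathcal Ey_k,D_k),Y)\le F(Y)$ therefore passes to the limit in the sense of distributions. It remains to let $Y$ run through a countable dense set. □

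**Proposition 3.3.** *Let $y\in V$ and $D\in L^q(\Omega;\mathbb H)$ satisfy (8), and suppose that $(\mathcal Ey,D)\in L$ a.e. Then $y$ belongs to the weak closure of $S(f)$.*

*Proof.* We first construct $\mathcal U_k\in U_{ad}$, $\widetilde E_k\in L^p(\Omega;\mathbb H)$ and $v_k\in V$ such that, with $\widetilde D_k=A(\mathcal U_k,\widetilde E_k)$,
$$\|\widetilde E_k-\mathcal Ev_k\|_{L^p}+\|v_k-y\|_{L^p}+\|\operatorname{div}(\widetilde D_k-D)\|_{V^*}\to0.\tag{12}$$

Fix $\varepsilon>0$. Choose a finite measurable partition $\{\omega_i\}$ of $\Omega$ and points $X_i\in L$ such that $\sum_i\chi_{\omega_i}X_i$ is within $\varepsilon$ of $(\mathcal Ey,D)$ in $L^p\times L^q$. Write $X_i=\theta_iX_i^++(1-\theta_i)X_i^-$, with $\lambda_i,n_i$ as in (10). Let $\zeta_i$ be the $1$-periodic function equal to $1-\theta_i$ on $[0,\theta_i)$ and to $-\theta_i$ on $[\theta_i,1)$. It has mean zero, so it has a bounded primitive $Z_i$. The field
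$$(\widetilde E_k,\widetilde D_k)=\sum_i\chi_{\omega_i}\big(X_i+\zeta_i(kx\cdot n_i)(X_i^+-X_i^-)\big)$$
takes only the values $X_i^\pm\in K$. Hence $\widetilde D_k=A(\mathcal U_k,\widetilde E_k)$ for some $\mathcal U_k\in U_{ad}$.

Choose $\eta_i\in C_0^\infty(\Omega)$ such that $\sum_i|\eta_i-\chi_{\omega_i}|\,|X_i^+-X_i^-|$ has norm less than $\varepsilon$ in both $L^p$ and $L^q$. Put
$$v_k=y+k^{-1}\sum_i\eta_iZ_i(kx\cdot n_i)\lambda_i.$$
Then $v_k\to y$ in $L^p$, and (10) gives $\|\widetilde E_k-\mathcal Ev_k\|_{L^p}\le2\varepsilon+O(k^{-1})$. It also gives
$$\operatorname{div}\big(\eta_i\zeta_i(kx\cdot n_i)(D_i^+-D_i^-)\big)=\zeta_i(kx\cdot n_i)(D_i^+-D_i^-)\nabla\eta_i.$$
The right-hand side tends to zero weakly in $L^q$, hence strongly in $V^*$. The upper limit of the left-hand side of (12) is thus at most $4\varepsilon$. A diagonal choice yields (12).

By (6) and (12), with a constant $c_3$ independent of $k$,
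$$c_1\|\widetilde E_k\|_{L^p}^p\le\int_\Omega\widetilde D_k\cdot(\widetilde E_k-\mathcal Ev_k)\,dx-\langle\operatorname{div}\widetilde D_k,v_k\rangle\le c_3\big(\|\widetilde E_k\|_{L^p}^{p-1}+\|\widetilde E_k\|_{L^p}+1\big).$$
So $\widetilde E_k$, $\widetilde D_k$ and $v_k$ are bounded in $L^p$, $L^q$ and $V$, respectively. Let $y_k=y(\mathcal U_k)$. Subtract (8) from the equation for $y_k$, test with $y_k-v_k$, and use (12). This gives
$$\int_\Omega\big(A(\mathcal U_k,\mathcal Ey_k)-\widetilde D_k\big)\cdot(\mathcal Ey_k-\widetilde E_k)\,dx+\int_\Omega\big(|y_k|^{p-2}y_k-|y|^{p-2}y\big)\cdot(y_k-y)\,dx\to0.$$
Both integrals are nonnegative, so the second tends to zero. By strict monotonicity, $y$ is the only cluster point of $\{y_k\}$ in $L^p$. Since $\{y_k\}$ is bounded in $V$, it follows that $y_k\rightharpoonup y$. □

A state does not determine its flux, so a point of $L\setminus K$ does not by itself rule out an optimal control. The following stronger condition does.

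**Corollary 3.4.** *Suppose that $(E,D)\in L$ and $\xi\in\mathbb H$ satisfy*
$$A(U,E)\cdot\xi<D\cdot\xi\quad\text{for all }U\in\mathcal M.\tag{13}$$
*Then there are $y_d\in C_0^\infty(\Omega;\mathbb R^M)$ and $f\in W^{-1,\infty}(\Omega;\mathbb R^M)$ for which the infimum in (9) is zero and is not attained.*

*Proof.* Take a ball $B\Subset\Omega$ and $y_d,\psi\in C_0^\infty(\Omega;\mathbb R^M)$ with $y_d(x)=Ex$ and $\psi(x)=\xi x$ in $B$. By Lemma 2.1 there is $\mathcal U_0\in U_{ad}$ that maximizes $A(U,\mathcal Ey_d)\cdot\mathcal E\psi$ over $U\in\mathcal M$ at almost every point. Let $\overline D=D$ in $B$ and $\overline D=A(\mathcal U_0,\mathcal Ey_d)$ in $\Omega\setminus B$. Define
$$f=-\operatorname{div}\overline D+|y_d|^{p-2}y_d.$$
By Proposition 3.3 the infimum in (9) is zero. If it were attained, then $y_d=y(\mathcal U)$ for some $\mathcal U\in U_{ad}$. Testing with $\psi$ would give
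$$\int_\Omega\big(\overline D-A(\mathcal U,\mathcal Ey_d)\big)\cdot\mathcal E\psi\,dx=0.$$
This is impossible, since the integrand is nonnegative outside $B$ and positive in $B$. □

## 4. Some auxiliary results

In this section the law is (7). Dividing $U$ by $\sqrt{\alpha\beta}$ multiplies all fluxes by a fixed positive number. If $D_0$ is rescaled in the same way, $\Phi$ is multiplied by that number. Neither compatibility nor (5) is affected, so we assume $\alpha\beta=1$. Put
$$a=\tfrac12(\sqrt\beta+\sqrt\alpha),\qquad b=\tfrac12(\sqrt\beta-\sqrt\alpha).$$
Then $a^2-b^2=1$, $\alpha+\beta=2(a^2+b^2)$ and $\beta-\alpha=4ab$.

**Lemma 4.1.** *The set $K$ consists of the points*
$$X=\big(r^{1/p}(P-Q),\ r^{1/q}(P+Q)\big),\qquad r\ge0,\quad|P|^2-|Q|^2=1,\quad|Q|\le b,\tag{14}$$
*where $P,Q\in\mathbb H$. With $w_\pm(r)=r^{1/q}E_0\pm r^{1/p}D_0$, we have*
$$F(Y)=\max_{r\ge0}\big(a|w_+(r)|+b|w_-(r)|-r\big).\tag{15}$$
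*If both $w_\pm(r)$ are nonzero, the only maximizer of $\Phi(\cdot,Y)$ among the points (14) with this $r$ is given by $P=aw_+/|w_+|$ and $Q=bw_-/|w_-|$.*

*Proof.* Every nonzero point of $K$ has $r:=E\cdot D>0$. For any pair with $r>0$ put $E'=r^{-1/p}E$ and $D'=r^{-1/q}D$, so that $E'\cdot D'=1$. Each of the relations $D=A(U,E)$ and $D'=UE'$ implies $UE\cdot E=r^{2/p}$, and therefore they are equivalent.

The set $\{UE':U\in\mathcal M\}$ is the closed ball with centre $\frac{\alpha+\beta}2E'$ and radius $\frac{\beta-\alpha}2|E'|$. Indeed, each point of this ball is reached by adding a multiple of a reflection to $\frac{\alpha+\beta}2I$. The vector $D'$ lies in the ball if and only if $|E'|^2+|D'|^2\le\alpha+\beta$. Writing $E'=P-Q$ and $D'=P+Q$, we obtain (14). The other assertions follow from $\Phi(X,Y)=P\cdot w_++Q\cdot w_--r$. □

We record three consequences. First, (15) gives
$$F(Y)\ge2b\max\{r^{1/q}|E_0|,\,r^{1/p}|D_0|\}-r\quad\text{for every }r\ge0.\tag{16}$$
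Hence $F(Y)>0$ for $Y\ne0$, and $F(Y)/|Y|\to\infty$ as $|Y|\to\infty$.

Second, exchanging $E$ and $D$ turns the set $K$ for the exponent $p$ into the set $K$ for $q$. This exchange preserves $\Phi$, compatibility and (5). When $p\ne2$ we may therefore assume $p>2$, and we put
$$m=1-\frac2p\in(0,1),\qquad\text{so that}\quad m^2=1-\frac4{pq}.$$

Third, for $\gamma>0$ the map $(E,D)\mapsto(\gamma^{1/p}E,\gamma^{1/q}D)$ preserves $K$ and compatibility. Applied to both arguments, it multiplies $\Phi$ by $\gamma$. Since $p\neq q$, every $Y$ with $E_0\ne0$ and $D_0\ne0$ can be brought by this scaling to the form
$$Y=\rho\,(u,v),\qquad\rho>0,\quad|u|=|v|=1,\quad c:=u\cdot v.\tag{17}$$

For such $Y$ we write $r=e^{2t}$ and $s=2mt$, and define the even functions
$$h_\pm(t)=\sqrt{\cosh s\pm c},\qquad G(t)=ah_+(t)+bh_-(t).$$
Then $w_\pm=\rho e^t(e^{s/2}u\pm e^{-s/2}v)$ and $|w_\pm|=\sqrt2\rho e^th_\pm$. The expression maximized in (15) becomes $\sqrt2\rho e^tG(t)-e^{2t}$.

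Both $h_\pm(t)$ are positive unless $t=0$ and $|c|=1$. Apart from this case, define $\sigma>0$ and $g\in(-1,1)$, both even in $t$, by
$$a/h_+=\sigma(1+g),\qquad b/h_-=\sigma(1-g).\tag{18}$$
By Lemma 4.1 the unique maximizer with $r=e^{2t}$ is
$$X(t)=\sqrt2\,\sigma\,\big(ge^tu+e^{t-s}v,\ \ e^{t+s}u+ge^tv\big).\tag{19}$$

**Lemma 4.2.** *Let $p>2$.*

(a) *Every contact set has at most two points. It has exactly one if $E_0=0$ or $D_0=0$.*

(b) *If $Y$ has the form (17) and $\mathcal C(Y)$ has two points, then they are $X(t)$ and $X(-t)$, where $t>0$ and*
$$G'(t)=G(t)\tanh t.\tag{20}$$

(c) *Conversely, if $|c|<1$ and $t>0$ satisfies (20), then $\mathcal C(\rho(u,v))=\{X(t),X(-t)\}$ for a suitable $\rho>0$.*

*Proof.* We have $\mathcal C(0)=\{0\}$. If exactly one of $E_0,D_0$ vanishes, the function maximized in (15) is strictly concave and $w_\pm(r)\ne0$ for $r>0$. The maximizer is then unique.

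Now let $Y$ have the form (17). Since $F(Y)>0$, the maximizing values of $r$ correspond to the zeros of the nonnegative function
$$\varphi(t)=e^t+F(Y)e^{-t}-\sqrt2\rho\,G(t).$$
If $|c|=1$, one of $h_\pm$ equals $\sqrt2|\sinh mt|$. Then $\varphi'(0+)<\varphi'(0-)$, so $\varphi(0)\ne0$. Consequently $\varphi$ is smooth near each of its zeros, and each zero $t$ contributes exactly one point $X(t)$ to $\mathcal C(Y)$.

Differentiating $h_\pm^2=\cosh s\pm c$ twice gives $h_\pm''=m^2\big(h_\pm+(1-c^2)h_\pm^{-3}\big)$. Therefore
$$G-G''=(1-m^2)G-m^2(1-c^2)\big(ah_+^{-3}+bh_-^{-3}\big),\tag{21}$$
which is a strictly increasing function of $|t|$. The same is true of $\varphi''-\varphi=\sqrt2\rho\,(G-G'')$.

Let $t_1\ge0$ be a zero of $\varphi$. Then $\varphi'(t_1)=0$ and $\varphi''(t_1)-\varphi(t_1)\ge0$. Hence $\varphi''>\varphi\ge0$ on $(t_1,\infty)$, and $\varphi$ has no zero there. So there is at most one zero in $[0,\infty)$, and likewise at most one in $(-\infty,0]$. This proves (a).

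If there are two zeros, one is positive and the other negative. The odd function $\varphi(t)-\varphi(-t)=2(1-F(Y))\sinh t$ is nonpositive at both, so $F(Y)=1$. Thus $\varphi=2\cosh t-\sqrt2\rho G$ is even and its zeros are $\pm t$. The equations $\varphi(t)=\varphi'(t)=0$ give (20), which proves (b).

For (c), put $W(\tau)=G'(\tau)\cosh\tau-G(\tau)\sinh\tau$. Then $W(0)=W(t)=0$ and $W'=(G''-G)\cosh\tau$. By (21) and Rolle's theorem, $W'$ changes sign exactly once on $(0,\infty)$, from positive to negative, at a point of $(0,t)$. Hence $W>0$ on $(0,t)$ and $W<0$ on $(t,\infty)$. The even function $G(\tau)/\cosh\tau$ is therefore maximal exactly at $\pm t$. Choose $\rho$ with $\sqrt2\rho G(t)=2\cosh t$. Then $\sqrt2\rho e^\tau G(\tau)-e^{2\tau}\le1$, with equality exactly for $\tau=\pm t$. □

The next lemma is the source of condition (5).

**Lemma 4.3.** *Let $p\ne2$. There is $Y$ whose contact set consists of two compatible points $X^\pm$ if and only if (5) fails. For such points $E^+\ne E^-$ and $D^+\ne D^-$.*

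*Proof.* We assume $p>2$. By Lemma 4.2, it suffices to decide when some $t>0$ satisfies (20) with $X^\pm=X(\pm t)$ compatible. Put
$$C=\cosh s,\qquad z=\frac{\tanh s}{\tanh t},\qquad\text{so that}\quad\sinh(s\pm t)=C(z\pm1)\sinh t.$$

*Step 1: the equations.* From (18) we get $G=2\sigma(C+gc)$ and $G'=2\sigma m\sinh s$. So (20) is equivalent to
$$gc=C(mz-1).\tag{22}$$
From (19),
$$\begin{aligned}E^+-E^-&=2\sqrt2\,\sigma\sinh t\,\big(gu-C(z-1)v\big),\\ D^+-D^-&=2\sqrt2\,\sigma\sinh t\,\big(C(z+1)u+gv\big).\end{aligned}\tag{23}$$
Compatibility is therefore equivalent to
$$2gC+c\big(g^2-C^2(z^2-1)\big)=0.\tag{24}$$
Finally, the definition (18) of $g$ amounts to
$$\frac ba=\frac{1-g}{1+g}\sqrt{\frac{C-c}{C+c}}.\tag{25}$$

*Step 2: elimination.* Suppose that (22), (24) and (25) hold. Multiplying (24) by $c$ and by $g$, and using (22), we find
$$c^2(z^2-1)=m^2z^2-1,\qquad g^2(mz+1)=C^2(mz-1)(z^2-1).\tag{26}$$
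If $z\le1$, then $c^2(z^2-1)\ge z^2-1>m^2z^2-1$, a contradiction. So $z>1$, and (26) gives $mz\ge1$ and $|c|<1$. If $mz=1$, then $c=g=0$ and (25) gives $a=b$, which is false. Hence $mz>1$, and $gc>0$ by (22). Since $b<a$, equation (25) forces $g>0$ and $c>0$. The vectors $u,v$ are linearly independent, so both differences in (23) are nonzero.

The inequality $z>1$ means $2m>1$. In that case $z$ decreases strictly from $2m$ to $1$ as $t$ runs through $(0,\infty)$, because
$$\frac{z'}z=\frac{4m}{\sinh4mt}-\frac2{\sinh2t}<0.$$
So $mz>1$ requires $2m^2>1$, that is, $pq>8$. It also requires $0<t<T$, where $T$ is defined by $z(T)=1/m$. If $pq\le8$, no compatible pair exists and (5) holds, so the lemma is proved in that case.

*Step 3: monotonicity.* Let $pq>8$. For $0<t<T$, the positive solutions $c=c(t)$ and $g=g(t)$ of (26) are given by
$$c^2=m^2-\frac{1-m^2}{z^2-1},\qquad g^2=\Big(\frac{\sinh(2m-1)t}{\sinh t}\Big)^2\cdot\frac{mz-1}{z-1}\cdot\frac{z+1}{mz+1}.\tag{27}$$
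The first factor of $g^2$ is less than $1$ and decreases in $t$, since $0<2m-1<1$ and $x\coth x$ is increasing. The other two factors increase with $z$ and are less than $m$ and $1/m$, respectively. Thus $c(t)$ and $g(t)$ lie in $(0,1)$ and decrease strictly to zero as $t\to T$, while $C$ increases. Let $k(t)$ be the right-hand side of (25) for these values. Then $k$ is continuous and increases strictly from $k_0:=k(0+)$ to $1$.

By Step 2, a compatible pair can exist only if $b/a>k_0$. Conversely, let $b/a>k_0$. Choose $t\in(0,T)$ with $k(t)=b/a$, and unit vectors $u,v$ with $u\cdot v=c(t)$. By (25), the number $g$ defined in (18) equals $g(t)$. Multiplying the two equations (26) gives (22), and then the first of them gives (24). Lemma 4.2(c) provides the required $Y$.

*Step 4: the threshold.* As $t\to0$ we have $C\to1$ and $z\to2m$. By (24) and (26), the limits $c_0$ and $g_0$ satisfy
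$$\frac{1-c_0^2}{c_0^2}=\frac{4m^2(1-m^2)}{4m^4-1},\qquad1-g_0^2=\frac{8m^2(1-m^2)}{2m^2+1},\qquad2g_0+c_0(1+g_0^2)=4m^2c_0.$$
Since $k_0^2=\frac{(1-g_0)^2(1-c_0)}{(1+g_0)^2(1+c_0)}$, we obtain
$$\frac{16k_0^2}{(1-k_0^2)^2}=\frac{4(1-g_0^2)^2(1-c_0^2)}{\big(2g_0+c_0(1+g_0^2)\big)^2}=\frac{64\,m^2(1-m^2)^3}{(2m^2-1)(2m^2+1)^3}=\frac{4096\,(pq-4)}{(pq-8)(3pq-8)^3}.$$
The function $16k^2/(1-k^2)^2$ is strictly increasing on $(0,1)$. At $k=b/a$ it equals $16a^2b^2=(\beta-\alpha)^2/(\alpha\beta)$. Hence $b/a>k_0$ if and only if (5) fails. □

**Proposition 4.4.** *Every point of $\widehat K$ lies on a segment, possibly degenerate, with compatible endpoints in $K$. If (5) holds, then $\widehat K=K$.*

*Proof.* Let $X=(E,D)\in\widehat K$. Suppose first that $p=2$. Then $K$ is given by the inequality $|X|^2\le(\alpha+\beta)E\cdot D$. For $Y=\frac2{\alpha+\beta}(D,E)$ we get
$$\frac{2|X|^2}{\alpha+\beta}-E\cdot D\le F(Y)\le\max_{X'}\frac{2X'\cdot X-|X'|^2}{\alpha+\beta}=\frac{|X|^2}{\alpha+\beta}.$$
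Thus $X\in K$.

Let $p\ne2$. For $0\le d\le b$ denote by $K_d$, $F_d$, $\mathcal C_d$ and $\widehat K_d$ the objects obtained on replacing $(a,b)$ by $(\sqrt{1+d^2},d)$. They belong to power laws whose contrast increases with $d$, and $K_d\subset K$. By (15), $F_d(Y)$ is jointly continuous and nondecreasing in $d$. So there is a least $d$ such that $X\in\widehat K_d$.

Suppose that this $d$ is zero. The set $K_0$ is the graph of the monotone map $E\mapsto|E|^{p-2}E$. Since $\Phi(X,Y)=E_0\cdot D_0-(E-E_0)\cdot(D-D_0)$, we have $F_0(Y)=E_0\cdot D_0$ for $Y\in K_0$. Therefore
$$(E-E_0)\cdot(D-|E_0|^{p-2}E_0)\ge0\quad\text{for all }E_0\in\mathbb H.$$
Take $E_0=E-\varepsilon\xi$ with arbitrary $\xi$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $X\in K_0\subset K$.

Suppose that $d>0$, and take $0<d_j<d$ with $d_j\uparrow d$. There are $Y_j$ such that $\Phi(X,Y_j)>F_{d_j}(Y_j)\ge F_{d_1}(Y_j)$. By (16) they are bounded, and any cluster point $Y$ satisfies $\Phi(X,Y)=F_d(Y)$. So $Y$ minimizes the nonnegative function $F_d-\Phi(X,\cdot)$. Lemma 2.2 gives
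$$(D,E)\cdot Z\le\max_{(E',D')\in\mathcal C_d(Y)}(D',E')\cdot Z\quad\text{for all }Z.$$
Hence $X$ belongs to the convex hull of $\mathcal C_d(Y)$. If $X\notin K_d$, Lemma 4.2(a) shows that $\mathcal C_d(Y)=\{X^+,X^-\}$ and $X=\theta X^++(1-\theta)X^-$ with $0<\theta<1$. The function $\Phi(\cdot,Y)$ has the same value at $X$, $X^+$ and $X^-$. By (11), $X^+$ and $X^-$ are compatible.

If (5) holds, it also holds for every smaller contrast. Lemma 4.3 then excludes the last case, and $X\in K_d\subset K$. □

## 5. Existence criterion and relaxation

We can now prove the main result.

**Theorem 5.1.** *Let $N\ge2$, $1<p<\infty$ and $0<\alpha<\beta$. For the power law (7), in either of the cases* (G) *and* (E)*, the following assertions are equivalent:*

(i) *inequality (5) holds;*

(ii) *the set of states $S(f)$ is weakly compact in $V$ for every $f\in V^*$;*

(iii) *problem (9) has a solution for every $f\in V^*$ and every $y_d\in L^p(\Omega;\mathbb R^M)$.*

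*If (5) fails, there are $y_d\in C_0^\infty(\Omega;\mathbb R^M)$ and $f\in W^{-1,\infty}(\Omega;\mathbb R^M)$ for which the infimum in (9) is zero and is not attained.*

*Proof.* Assume (i), and let $y$ belong to the weak closure of the bounded set $S(f)$. By Propositions 3.2 and 4.4, there is $D$ satisfying (8) with $(\mathcal Ey,D)\in K$ a.e. Lemma 2.1 gives $\mathcal U\in U_{ad}$ such that $D=A(\mathcal U,\mathcal Ey)$. Thus $y=y(\mathcal U)$, which proves (ii). The cost functional is weakly sequentially continuous on $V$, so (ii) implies (iii).

Now suppose that (5) fails. Then $p\ne2$, and Lemma 4.3 provides $Y$ with $\mathcal C(Y)=\{X^+,X^-\}$, where $E^+-E^-$ and $D^+-D^-$ are nonzero and orthogonal. Orthogonal maps of $\mathbb H$, applied to both components of $X$ and $Y$, preserve $K$ and $\Phi$. We may therefore assume that these two differences are multiples of $e_1$ and $e_2$ if $M=1$, and of $e_1\otimes e_1$ and $e_2\otimes e_2$ if $M\ge2$. Then (10) holds with $n=e_1$.

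The midpoint $X=(E,D)$ of $X^+$ and $X^-$ belongs to $L$, and $\Phi(X,Y)=F(Y)$ by (11). For $U\in\mathcal M$, the point $X_U=(E,A(U,E))$ lies in $K$. It does not lie in $\mathcal C(Y)$, because $E\ne E^\pm$. Hence
$$0<\Phi(X,Y)-\Phi(X_U,Y)=\big(D-A(U,E)\big)\cdot(E_0-E).$$
This is (13) with $\xi=E_0-E$. Corollary 3.4 gives the last assertion of the theorem. In particular, (iii) implies (i). □

In the scalar case the weak closure of the states can be identified on both sides of the threshold.

**Theorem 5.2.** *Consider the scalar problem (1)–(4) with $N\ge2$, $1<p<\infty$ and $0<\alpha<\beta$. Then $L=\widehat K$, and the weak closure of $S(f)$ is*
$$\big\{y\in W_0^{1,p}(\Omega):\ \text{(8) holds for some }D\in L^q(\Omega;\mathbb R^N)\text{ with }(\nabla y,D)\in L\text{ a.e.}\big\}.$$
*The tracking functional attains its minimum on this set, and the minimum equals the infimum of (1)–(4).*

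*Proof.* In the scalar case compatibility is equivalent to (10), so Proposition 4.4 gives $\widehat K\subset L$. The opposite inclusion follows from (11). Propositions 3.2 and 3.3 now identify the closure. It is weakly compact, and the functional is weakly continuous on it. □

We finally compare (7) with the orthotropic law of [10],
$$A(U,E)=U\big(|E_1|^{p-2}E_1,\dots,|E_N|^{p-2}E_N\big)^T.\tag{28}$$
The class $M_p^{\alpha,\beta}(\Omega)$ of that paper consists of the measurable fields of symmetric matrices $U=[a_{ij}]$ for which $|a_{ij}|\le\beta$, the map $A(U,\cdot)$ is monotone, and $A(U,E)\cdot E\ge\alpha\sum_i|E_i|^p$.

**Proposition 5.3.** *Let $N\ge2$, $p>2$ and $0<\alpha<\beta$. For the law (28) with $U_{ad}=M_p^{\alpha,\beta}(\Omega)$, there are data $f$ and $y_d$ for which problem (9) has no solution.*

*Proof.* Apply monotonicity to the vectors $e_j+\varepsilon\xi$ and $e_j$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. Since $p>2$, this gives $\xi_j\sum_ia_{ij}\xi_i\ge0$ for all $\xi\in\mathbb R^N$. Hence $a_{ij}=0$ for $i\ne j$. So $\mathcal M$ is the set of diagonal matrices with diagonal entries in $[\alpha,\beta]$, and (6) holds.

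Choose $\delta\in(0,1)$ with $\beta(1-\delta)^{p-1}>\alpha(1+\delta)^{p-1}$. Put $E^\pm=(1\mp\delta)e_1\pm\varepsilon e_2$, $D^+=A(\beta I,E^+)$ and $D^-=A(\alpha I,E^-)$. Then
$$(E^+-E^-)\cdot(D^+-D^-)=2(\alpha+\beta)\varepsilon^p-2\delta\big(\beta(1-\delta)^{p-1}-\alpha(1+\delta)^{p-1}\big),$$
which vanishes for a suitable $\varepsilon>0$. The midpoint $(e_1,D)$ then belongs to $L$, and $D\cdot e_2=\frac12(\beta-\alpha)\varepsilon^{p-1}>0$. On the other hand, $A(U,e_1)\cdot e_2=0$ for all $U\in\mathcal M$. Corollary 3.4 applies with $\xi=e_2$. □

**Remark 5.4.** Under (5), Theorem 5.1(ii) gives an optimal control for every weakly sequentially lower semicontinuous functional of the state. This includes the tracking of $\mathcal Ey$ in $L^p$. Weakly closed state constraints may be added, provided that some admissible state satisfies them.

**Remark 5.5.** The optimal matrix in Theorem 5.1 is reconstructed from the limits of the fields and fluxes. We do not claim that the controls of a minimizing sequence converge to it in any sense. For this reason the argument does not cover several independent loads, or integral constraints on $\mathcal U$ such as a bound on $\int_\Omega\operatorname{tr}\mathcal U\,dx$. For systems, compatibility is weaker than (10), and we have not identified the weak closure of the states when (5) fails.
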